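\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\kc}{\kappa_{\mathrm c}}
\newcommand{\ke}{\kappa_{\mathrm e}}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Conditioning of Canonical Congruences for Hermitian Matrix Pairs and Quadratic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative perturbation bounds for a regular Hermitian matrix pair contain the condition number of a congruence that reduces the pair to canonical form. We compare its optimal value $\kc$ with the corresponding number $\ke$ for the unstructured Weierstrass reduction. For semisimple pairs the two are equal. In general $\kc$ grows at most like a power of $\ke$ with exponent $O(1/\gamma)$. Here $\gamma$ is the least relative gap between two Jordan block \emph{sizes} that differ by at least three and belong to the same real or infinite eigenvalue. This order is attained if, at each such eigenvalue, blocks of equal parity have equal signs. For a single real eigenvalue with block sizes $k+d_i$, where the $d_i$ and the signs are fixed, a polynomial bound uniform in $k$ holds if and only if the sizes differ by at most two or two blocks of equal parity have opposite signs. Otherwise $\kc$ can be exponential in $k$ while $\ke$ is polynomial. Such a gap occurs even for linearizations of real quadratic eigenvalue problems with positive definite mass, damping and stiffness.
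\end{abstract}

\section{Introduction}

A Hermitian quadratic eigenvalue problem (QEP)
\[
(\lambda^2M+\lambda C+K)x=0
\]
with $n\times n$ coefficients and nonsingular $M$ is commonly studied through the Hermitian matrix pair
\begin{equation}\label{eq:lin}
A=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad
B=\begin{bmatrix}C&M\\M&0\end{bmatrix};
\end{equation}
see \cite{TM} for background and applications. Unless the pair is definite, it may have nonreal eigenvalues and Jordan blocks.

Benner, Liang, Miodragovi\'c and Truhar \cite{BLMT} extended relative perturbation theory from definite pairs \cite{TrM} to regular Hermitian pairs. Their $\sin\Theta$ bound for the QEP carries the factor $\kappa_2(X)\kappa_2(\widetilde X)$. Here $X$ is a \emph{canonical congruence}, that is, $X^H(A,B)X$ is the canonical form $(\Lambda,\Omega)$, and $\widetilde X$ does the same for the perturbed pair. The matrix $X$ is not unique, and the best factor it can contribute is
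\[
\kc=\inf\{\kappa_2(X):\ X^H(A,B)X=(\Lambda,\Omega)\}.
\]
If the Hermitian structure is ignored, different matrices may be used on the two sides, which gives
\[
\ke=\inf\bigl\{\sqrt{\kappa_2(X)\kappa_2(Y)}:\ Y^H(A,B)X=(\Lambda,\Omega)\bigr\}\le\kc .
\]
This is the condition number of the ordinary Weierstrass reduction. The question of this paper is how much larger $\kc$ can be than $\ke$. In other words, what does it cost to insist on a congruence?

Earlier work on such transformations is of two kinds. The first estimates one condition number by itself. Demmel \cite{De} found nearly optimal block diagonalizing equivalences, and Slapni\v car and Veseli\'c \cite{SV} bounded the condition number of a $J$-unitary eigenvector matrix in the definite case. The second kind is local, and is closest to our question. Rodman \cite{Ro} studied when similarity implies unitary similarity, in an indefinite inner product, for nearby matrices. Bella, Olshevsky and Prasad \cite{BOP} proved Lipschitz stability of canonical Jordan bases under perturbations that keep the Jordan structure, and \cite{DMO} treats the real case. The constants in these local results depend on the unperturbed pair. We have not found a global comparison of $\kc$ and $\ke$ in the literature.

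We show that a congruence costs nothing for semisimple pairs. If the block sizes at each real or infinite eigenvalue differ by at most two, then $\kc\le512\ke^{12}$ in every dimension. Larger differences can be expensive. For every Jordan structure we determine, up to an absolute factor, the exponent needed for the worst choice of signs. The signs matter: for two blocks of sizes $k$ and $k+4$ at a real eigenvalue, opposite signs give a polynomial bound independent of $k$, while equal signs allow a gap exponential in $k$.

The proofs use commutant lifting \cite{Sa,SNF}, spectral factorization \cite{WM,CG} and the matrix geometric mean \cite{Bh}. The role of the signs was suggested by the arithmetic of quadratic forms, where isotropic forms enjoy strong approximation \cite{Kn} and definite forms over polynomial rings can be exceptional \cite{Pa}. No result from that theory is needed.

Section~\ref{sec:can} recalls the canonical form and reduces the question to a factorization problem. The bounds for pairs are proved in Section~\ref{sec:pair} and carried over to the QEP in Section~\ref{sec:qep}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} the conclusions. One technical lemma is proved in the appendix.

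\medskip
\textbf{Notation.} The spectral norm is $\|\cdot\|$ and the spectral condition number is $\kappa_2(\cdot)$. A bound on $\|R^{\pm1}\|$ applies to both $R$ and $R^{-1}$. The $k\times k$ reversal matrix is $F_k$, and $N_k$ is the $k\times k$ matrix with ones on the first subdiagonal and zeros elsewhere. Matrices multiply pairs componentwise, and all congruences are complex. For a matrix or vector function $f$ we put
\[
f^\dagger(w)=f(\overline w)^H,\qquad
\|f\|_{(r)}=\sup_{|w|<r}\|f(w)\|,\qquad
\|f\|_\infty=\|f\|_{(1)}.
\]
On formal power series, $\dagger$ takes the adjoint of each coefficient.

\section{Canonical forms for matrix pairs}\label{sec:can}

We use the canonical form in the scaling of \cite[Lemma~2.2]{BLMT}.

\begin{lemma}[{\cite[Theorem~5.10.1]{GLR}, \cite[Theorem~6.1]{LR}}]
Every regular Hermitian pair is congruent to a direct sum $(\Lambda,\Omega)$ of blocks
\[
\eta F_k(I,N_k),\qquad \eta F_k(\alpha I+c_\alpha N_k,I),\qquad
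F_{2k}\bigl((\overline\beta I+c_\beta N_k)\oplus(\beta I+c_\beta N_k),I\bigr).
\]
Here $\eta=\pm1$, $\alpha\in\mathbb R$, $\operatorname{Im}\beta>0$, $c_0=1$, and $c_\lambda=|\lambda|$ for $\lambda\ne0$. The sum is unique up to the order of the blocks.
\end{lemma}

Everything below holds equally for the classical scaling $c_\lambda=1$. Blocks of the first type belong to the eigenvalue $\infty$. We call a real or infinite eigenvalue \emph{isotropic} if it has two blocks with sizes of equal parity and with opposite signs $\eta$. Otherwise it is \emph{anisotropic}.

Let $\Phi$ be the direct sum of the left factors $\eta F_k$ and $F_{2k}$. It is Hermitian and unitary, and $(\Phi\Lambda,\Phi\Omega)$ is a Weierstrass form. Let $\cA$ be the algebra of matrices commuting with $\Phi\Lambda$ and $\Phi\Omega$. Its elements are block diagonal with respect to the distinct eigenvalues. The involution
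\[
R^\star=\Phi R^H\Phi
\]
preserves norms and fixes $\Phi\Lambda$ and $\Phi\Omega$, so it preserves $\cA$. Our question reduces to the equation
\begin{equation}\label{eq:fac}
R^\star R=S,\qquad R\in\cA .
\end{equation}

\begin{lemma}\label{lm:red}
Let $X_0$ be a canonical congruence of $(A,B)$.
\begin{enumerate}
\item $Y^H(A,B)X=(\Lambda,\Omega)$ if and only if $X=X_0R_0$ and $Y=X_0(R_0^\star)^{-1}$ for an invertible $R_0\in\cA$.
\item In that case put $S=Y^{-1}X=R_0^\star R_0$. For every solution $R$ of \eqref{eq:fac}, the matrix $XR^{-1}=YR^\star$ is a canonical congruence of $(A,B)$.
\item If $S$ is invertible and \eqref{eq:fac} is solvable, then $(\Lambda S,\Omega S)$ is a Hermitian pair with canonical form $(\Lambda,\Omega)$. For this pair $\ke\le\kappa_2(S)^{1/2}$, and $\kc$ is the infimum of $\kappa_2(R)$ over all solutions.
\end{enumerate}
\end{lemma}

\begin{proof}
With $X=X_0R_0$ and $Y=X_0R_1$, the equation in item~1 reads
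\[
R_1^\star(\Phi\Lambda,\Phi\Omega)R_0=(\Phi\Lambda,\Phi\Omega).
\]
Choose $\lambda_0\in\mathbb R$ outside the spectrum. The equation forces $R_0$ to commute with $T=(\Lambda-\lambda_0\Omega)^{-1}\Omega$. The pair $(\Phi\Lambda,\Phi\Omega)$ equals $(\lambda_0I+T^{-1},I)$ on the invertible part of $T$, and $(I,T(I+\lambda_0T)^{-1})$ on its nilpotent part. Both matrices are therefore polynomials in $T$. Hence $R_0\in\cA$, and then $R_1^\star R_0=I$. The converse is immediate.

In particular, the canonical congruences are the matrices $X_0U$ with $U\in\cA$ and $U^\star U=I$. Taking $U=R_0R^{-1}$ gives item~2. In item~3 we have $(\Lambda S,\Omega S)=R^H(\Lambda,\Omega)R$, so the canonical congruences are exactly the inverses of the solutions. The choice $Y=I$, $X=S^{-1}$ bounds $\ke$.
\end{proof}

\section{Condition number bounds for a Hermitian matrix pair}\label{sec:pair}

\subsection{Bounds on the solutions of the factorization problem}

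In this subsection there is only one eigenvalue, and it is real or infinite. Let its blocks have sizes $n_1,\dots,n_m$ and signs $\eta_1,\dots,\eta_m$. Put
\[
\ell=\max n_i,\qquad J=\diag(\eta_i),\qquad \Sigma=\diag((-1)^{n_i}).
\]
Now $\cA$ is the commutant of $N=\bigoplus N_{n_i}$. Identify the basis vectors of the $i$th block, in their natural order, with the monomials
\[
w^he_i,\qquad h=1-n_i,\ 3-n_i,\ \dots,\ n_i-1.
\]
They are orthonormal in the $\mathbb C^m$-valued $L^2$ space of the unit circle. The matrix $N$ is multiplication by $w^2$ compressed to their span, and $\Phi$ sends $x(w)$ to $Jx(1/w)$.

An $m\times m$ formal power series $f$ is \emph{graded} if $f(-w)=\Sigma f(w)\Sigma$. Put $f^\star=Jf^\dagger J$, and let $\cB$ be the algebra of graded series with
\[
f_{ij}=O(w^{|n_i-n_j|})\quad\text{for all }i,j.
\]
For $f\in\cB$, the matrix $\pi(f)$ acts by multiplying by $f$ and discarding all terms $w^he_i$ with $h>n_i$.

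\begin{lemma}\label{lm:model}
\begin{enumerate}
\item The map $\pi$ is a homomorphism from $\cB$ onto $\cA$, and $\pi(f^\star)=\pi(f)^\star$. Its kernel consists of the $f$ with $f_{ij}=O(w^{n_i+n_j})$ for all $i,j$.
\item $\|\pi(f)\|\le r^{-2(\ell-1)}\|f\|_{(r)}$ for $0<r\le1$.
\item Every $S\in\cA$ equals $\pi(f)$ for some $f\in\cB$ with $\|f\|_\infty=\|S\|$. If $S^\star=S$, we may take $f^\star=f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ and $\mathcal H_0$ be the closed spans of the $w^{1-n_i+2a}e_i$ and of the $w^{1+n_i+2a}e_i$, respectively, where $a\ge0$. Both are invariant under the polynomials in $\cB$, and $\pi$ is compression to $\mathcal H\ominus\mathcal H_0$. Since $\pi(f)$ involves only finitely many coefficients, this gives item~1, except for surjectivity, and item~2 for $r=1$. For general $r$, use $\pi(f(r\,\cdot))=\Delta\pi(f)\Delta^{-1}$, where $\Delta$ multiplies $w^he_i$ by $r^h$.

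Let $\Pi$ be the projection of $\mathcal H$ onto $\mathcal H\ominus\mathcal H_0$. Multiplication by $w^2$ on $\mathcal H$ is an isometric dilation of $N$. By the commutant lifting theorem \cite{Sa,SNF}, some operator $\widehat S$ commuting with this isometry satisfies $\Pi\widehat S=S\Pi$ and $\|\widehat S\|=\|S\|$. Such an operator is multiplication by a function $f$ with $f_{ij}=w^{n_j-n_i}\varphi_{ij}(w^2)$, where the $\varphi_{ij}$ are bounded and analytic. Since $\widehat S\mathcal H_0\subset\mathcal H_0$, also $f_{ij}=O(w^{n_i-n_j})$. Thus $f\in\cB$ and $\|f\|_\infty=\|S\|$. If $S^\star=S$, replace $f$ by $(f+f^\star)/2$.
\end{proof}

The constant term $S_\circ=f(0)$ depends only on $S=\pi(f)$. It is block diagonal with respect to the classes of equal $n_i$, and $S\mapsto S_\circ$ is multiplicative and contractive. We call an invertible $S=S^\star\in\cA$ \emph{admissible} if $JS_\circ$ and $J$ have the same inertia on each class. Every invertible $R_0^\star R_0$ with $R_0\in\cA$ is admissible.

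Let $S$ be admissible with $\|S^{\pm1}\|\le\sigma$. The spectral theorem, applied to $JS_\circ$ on each class, gives a constant $T\in\cB$ with
\begin{equation}\label{eq:T}
T^\star T=S_\circ,\qquad \|T^{\pm1}\|\le\sqrt\sigma .
\end{equation}
The next lemma extends $T$ to an analytic factor. The device of factoring the modulus of a matrix function is familiar from the Riesz factorization in \cite{Sa}.

\begin{lemma}\label{lm:outer}
Let $S$ be admissible with $\|S^{\pm1}\|\le\sigma$. Put $k=\min n_i$ and $r=(2\sigma)^{-1/k}$. There is a graded function $g$, analytic and invertible for $|w|<r$, such that
\[
g(0)\in\cB,\qquad g^\star g\in\cB,\qquad \pi(g^\star g)=S,\qquad
\|g^{\pm1}\|_{(r)}\le\sqrt2\,\sigma^{3/2}.
\]
\end{lemma}

\begin{proof}
Lift $S$ and $S^{-1}$ to $f=f^\star$ and $\widehat f$ by Lemma~\ref{lm:model}. Then $f\widehat f-I=O(w^{2k})$, and Schwarz's lemma gives
\[
\|f(w)\widehat f(w)-I\|\le2\sigma^2|w|^{2k}\le\tfrac12\qquad(|w|\le r).
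\]
So $\|f(w)^{-1}\|\le2\sigma$ on this closed disc.

Put $a=Jf$, so that $a^\dagger=a$. The function $W=(a^Ha)^{1/2}$ is smooth and positive definite on $|w|=r$. By the spectral factorization theorem \cite{WM,CG}, $W=\phi^H\phi$ on that circle, where $\phi^{\pm1}$ are analytic inside and continuous up to the boundary. The factor $\phi$ is unique up to a constant unitary matrix on the left. The maximum principle gives $\|\phi\|_{(r)}\le\sqrt\sigma$ and $\|\phi^{-1}\|_{(r)}\le\sqrt{2\sigma}$.

On the circle, $\phi^\dagger(\phi^\dagger)^H=W(\overline w)=(aa^H)^{1/2}$. Therefore $b=(\phi^\dagger)^{-1}a\phi^{-1}$ satisfies
\[
b^Hb=\phi^{-H}a^H(aa^H)^{-1/2}a\phi^{-1}=\phi^{-H}W\phi^{-1}=I .
\]
Both $b$ and $b^H=b^{-1}$ extend analytically to the disc, so $b$ is constant. With $p=\phi(0)^{-1}\phi$ we obtain $a=p^\dagger a(0)p$, that is, $f=p^\star S_\circ p$.

The function $p$ does not depend on the choice of $\phi$, and $\Sigma\phi(-w)\Sigma$ is another spectral factor of $W$. Hence $p$ is graded. Take $g=Tp$, with $T$ from \eqref{eq:T}.
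\end{proof}

If $g$ belongs to $\cB$, then $\pi(g)$ solves \eqref{eq:fac}. In general the off-diagonal entries of $g$ do not vanish to high enough order, and the differences between block sizes enter the bounds.

\begin{lemma}\label{lm:upper}
Let $S$ be admissible with $\|S^{\pm1}\|\le\sigma$. For each of the following functions $\psi$, equation \eqref{eq:fac} has a solution with $\|R^{\pm1}\|\le\psi(\sigma)$.
\begin{enumerate}
\item $\psi(\sigma)=16\sqrt2\,\sigma^{11/2}$, provided all $|n_i-n_j|\le2$.
\item $\psi(\sigma)=16\sqrt{2\nu}\,\sigma\tau^{13/2}$, where $\tau=2^{\omega+1}\sigma^{2\omega+3}$ and $\omega=\lceil4/\gamma\rceil$. Here $\nu$ bounds the number of distinct sizes, and $\gamma\in(0,1]$ satisfies $|n_i-n_j|\ge\gamma\max\{n_i,n_j\}$ whenever $|n_i-n_j|\ge3$.
\item $\psi(\sigma)=\sqrt\sigma\,(2\mathrm e\ell)^{\sigma^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1 take $g$ from Lemma~\ref{lm:outer}. If $|n_i-n_j|=1$, then $g_{ij}$ is odd. If $|n_i-n_j|=2$, then $g_{ij}$ is even and vanishes at $0$. So $g\in\cB$, and likewise $g^{-1}\in\cB$. Since $\ell-1\le k+1\le2k$, we have $r^{-2(\ell-1)}\le(2\sigma)^4$. By Lemma~\ref{lm:model}, $R=\pi(g)$ has the stated bound.

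For item~2, split the ordered list of distinct sizes into maximal runs in which neighbours differ by at most $2$. Keep each run of diameter at most $2$ as one group, and break every other run into single sizes. If $a<b$ are neighbouring sizes in different groups, then
\begin{equation}\label{eq:cut}
a/(b-a)\le\omega .
\end{equation}
This is clear if $b-a\ge3$. Otherwise enlarge $[a,b]$ within its run, one size at a time, until its length first exceeds $2$. We get sizes $a'\le a<b\le b'$ with $3\le b'-a'\le4$. Then $a<b'\le4/\gamma$, which gives \eqref{eq:cut}.

Order the groups by decreasing size. Partition $S$ and $V=S^{-1}$ into $2\times2$ blocks at a cut $a<b$. Both $S_{12}$ and $V_{21}$ raise the exponent of $w$ by at least $b-a$, and the exponents in the second part lie in $[1-a,a-1]$. Thus $(V_{21}S_{12})^\omega=0$ and $(S_{12}V_{21})^{\omega+1}=0$. From $S_{11}V_{11}=I-S_{12}V_{21}$ we conclude that
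\begin{equation}\label{eq:lead}
\|S_{11}^{-1}\|\le(\omega+1)\sigma^{2\omega+1}\le\tau/(2\sigma^2).
\end{equation}

We can therefore apply block Gaussian elimination. Let $S_{[j]}$ be the leading part of $S$ on the first $j$ groups, and let $S_{<j,j}$ be the part of block column $j$ above the diagonal. Let $L$ be block unit upper triangular with $L_{<j,j}=-S_{[j-1]}^{-1}S_{<j,j}$. Then $L\in\cA$ and $L_\circ=I$. The matrix $L^\star SL$ is block lower triangular and fixed by $\star$, so it is block diagonal. Its blocks are the Schur complements
\[
P_j=S_{jj}-S_{j,<j}S_{[j-1]}^{-1}S_{<j,j}.
\]
They are admissible because $(L^\star SL)_\circ=S_\circ$. Since $P_j^{-1}$ is a diagonal block of $S_{[j]}^{-1}$, inequality \eqref{eq:lead} gives $\|P_j^{\pm1}\|\le\tau$. It also gives $\|L\|\le\sqrt\nu\,\tau$. Factor $P_j=R_j^\star R_j$ by item~1 and put $R=(\bigoplus R_j)L^{-1}$. Then $\|R^{-1}\|\le16\sqrt{2\nu}\,\tau^{13/2}$, and $R=(R^\star)^{-1}S$ gives the bound for $R$.

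For item~3, let $f=f^\star$ and $\widehat f$ again lift $S$ and $S^{-1}$. The matrix $S(t)=\pi(f(t\,\cdot))$ is a polynomial in $t$ of degree less than $2\ell$, with inverse $\pi(\widehat f(t\,\cdot))$. Hence $\|S(t)^{\pm1}\|\le\sigma$ for complex $|t|\le1$. The inequalities of Bernstein and Cauchy yield
\[
\int_0^1\|S'(t)\|\,dt\le\sigma\int_0^1\min\Bigl\{2\ell,\frac1{1-t}\Bigr\}dt=\sigma\ln(2\mathrm e\ell).
\]
Solve $R'=\frac12RS^{-1}S'$ in $\cA$ with $R(0)=\pi(T)$. Both $R(t)^\star R(t)$ and $S(t)$ solve $Y'=\frac12(S'S^{-1}Y+YS^{-1}S')$ with the same initial value, so they agree. Gronwall's inequality bounds $R(1)^{\pm1}$ as claimed.
\end{proof}

When $J$ is definite, $g^\star g$ controls the size of $g$ on the real axis. This leads to an obstruction.

\begin{lemma}\label{lm:lower}
Let $J=\pm I$, $|n_i-n_j|\ge3$, $k=\min\{n_i,n_j\}\ge2$ and $t\ge6k$. Let $p$ be a graded polynomial matrix that differs from $I$ only in the principal submatrix with indices $i,j$. Suppose that $p(0)=I$, $\det p=1$, $p^\dagger p\in\cB$, and
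\[
p_{ij}=cw^s+O(w^{s+1}),\qquad s\in\{1,2\},\quad |c|\ge t^s.
\]
Put $\mu=\|p\|_\infty$ and $S=\pi(p^\dagger p)$. Then $S$ is unipotent, $\|S^{\pm1}\|\le\mu^2$, and \eqref{eq:fac} is solvable. Every solution satisfies
\[
\|R\|\ge\mu^{-1}\bigl(t/(3k)\bigr)^k .
\]
\end{lemma}

\begin{proof}
A $2\times2$ matrix of determinant one has the same norm as its inverse. So $\|p^{-1}\|_\infty=\mu$ and $\|S^{\pm1}\|\le\mu^2$. As $S-I$ raises exponents, it is nilpotent, and the binomial series for $S^{1/2}$ solves \eqref{eq:fac}.

Let $R=\pi(g)$ be any solution, with $\|g\|_\infty=\|R\|$. Then $g(0)$ is unitary. After replacing $g$ by $g(0)^Hg$ we may assume $g(0)=I$. Consider the vector function $u=gp^{-1}e_j$. The entries of $g^\dagger g-p^\dagger p$ with both indices in $\{i,j\}$ are $O(w^{2k})$. Also $g_{ij}=O(w^3)$ and $(p^{-1})_{ij}=-p_{ij}$. Consequently
\[
u^\dagger u=1+O(w^{2k}),\qquad u_i=-cw^s+O(w^{s+1}).
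\]
Put $\rho=3k/t\le\frac12$. Since $1\le\|u\|_\infty\le\mu\|R\|$, it suffices to prove $\|u\|_\infty\ge\rho^{-k}$.

Suppose this fails. For real $x$ with $|x|\le\rho$, Schwarz's lemma gives
\[
\|u(x)\|^2=(u^\dagger u)(x)\le1+2\|u\|_\infty^2\rho^{2k}\le3.
\]
Let $v$ be the Taylor polynomial of $u_i$ of degree $k$. On $[-\rho,\rho]$ we have $|u_i-v|\le\|u\|_\infty\rho^{k+1}/(1-\rho)\le1$. So $v(\rho\sin\vartheta)$ is a trigonometric polynomial of degree at most $k$, bounded by $1+\sqrt3$. By Bernstein's inequality its $s$th derivative is bounded by $(1+\sqrt3)k^s$. But at $\vartheta=0$ this derivative has modulus $s!\,|c|\rho^s\ge(3k)^s$, a contradiction.
\end{proof}

At an isotropic eigenvalue, the factor $g$ of Lemma~\ref{lm:outer} can be moved into $\cB$ by a polynomial correction. Let $\mathcal U$ be the group of graded formal series $u$ with $u(0)=I$, $u^\star u=I$ and $\det u=1$.

\begin{lemma}\label{lm:approx}
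Suppose the eigenvalue is isotropic, and let $D\ge1$. For every $u\in\mathcal U$ there is a polynomial $v\in\mathcal U$ with $v=u+O(w^D)$. The coefficients of $v$ are polynomial functions of the real and imaginary parts of the coefficients of $u$ of order less than $D$. These functions, and a bound for $\deg v$, depend only on $J$, $\pm\Sigma$ and $D$.
\end{lemma}

The proof is given in Appendix~\ref{app}.

\subsection{The main results}

We return to an arbitrary regular Hermitian pair. Let $\ell$ be its largest Jordan block size, and let $\nu$ be the largest number of distinct block sizes at one eigenvalue. Define the \emph{relative gap of the block sizes} by
\[
\gamma=\min\frac{|n_i-n_j|}{\max\{n_i,n_j\}}.
\]
The minimum is over all pairs of blocks that belong to the same real or infinite eigenvalue and satisfy $|n_i-n_j|\ge3$. If there are none, put $\gamma=1$.

\begin{theorem}\label{thm:upper}
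Let $(A,B)$ be a regular Hermitian pair.
\begin{enumerate}
\item If all eigenvalues are semisimple, then $\kc=\ke$.
\item If the block sizes at each real or infinite eigenvalue differ by at most $2$, then $\kc\le512\,\ke^{12}$.
\item In all cases, $\kc\le\nu\,(2\ke)^{172/\gamma}$ and $\kc\le\ke^2\,(2\mathrm e\ell)^{\ke^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $X=X_0R_0$ and $Y=X_0(R_0^\star)^{-1}$ as in Lemma~\ref{lm:red}, and put $\sigma=\sqrt{\kappa_2(X)\kappa_2(Y)}$.

For item~1 we average a metric with its dual, as in the balancing of two Gramians. The geometric mean
\[
P\,\sharp\,Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}
\]
is symmetric and monotone, and it commutes with inversion and congruence \cite[Chapter~4]{Bh}. In the semisimple case $\cA$ is closed under $R\mapsto R^H$. With $P=R_0R_0^H$, the matrix $G=P\,\sharp\,(\Phi P^{-1}\Phi)$ therefore lies in $\cA$, and $\Phi G^{-1}\Phi=G$. Hence $(G^{1/2})^\star G^{1/2}=I$, and $Z=X_0G^{1/2}$ is a canonical congruence. Moreover,
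\[
ZZ^H=(XX^H)\,\sharp\,(YY^H).
\]
It follows that $\|Z\|^2\le\|X\|\|Y\|$ and $\|Z^{-1}\|^2\le\|X^{-1}\|\|Y^{-1}\|$. Thus $\kc\le\sigma$.

For the other items, multiply $X$ and $Y$ by reciprocal positive numbers so that $S=Y^{-1}X$ satisfies $\|S\|=\|S^{-1}\|\le\sigma$. Equation \eqref{eq:fac} splits into one equation for each real or infinite eigenvalue and one for each conjugate pair. For a conjugate pair, $S=S_1\oplus S_2$ and $\star$ interchanges the two summands. So $R=S_1\oplus I$ is a solution with $\|R^{\pm1}\|\le\sigma$. For the remaining parts we use Lemma~\ref{lm:upper}. As $\psi(\sigma)\ge\sigma$, Lemma~\ref{lm:red} gives
\begin{equation}\label{eq:transfer}
\kc\le\min\{\kappa_2(X),\kappa_2(Y)\}\,\kappa_2(R)\le\sigma\psi(\sigma)^2 .
\end{equation}
For the second choice of $\psi$ we have $\omega\le5/\gamma$, and hence
\[
\sigma\psi(\sigma)^2=\nu\,2^{13\omega+22}\sigma^{26\omega+42}\le\nu(2\sigma)^{172/\gamma}.
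\]
Letting $\sigma$ tend to $\ke$ proves all the claims.
\end{proof}

For a canonical form $(\Lambda,\Omega)$ of order at least two, let $\theta$ be the infimum of those $\xi\ge0$ for which $\kc/\ke^{\xi}$ is bounded on the congruence class of $(\Lambda,\Omega)$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Suppose an anisotropic eigenvalue of $(\Lambda,\Omega)$ has blocks of sizes $k\ge2$ and $k+d$, where $d\ge3$. For every $t\ge6k$ there is a Hermitian pair with canonical form $(\Lambda,\Omega)$ and
\[
\ke\le t^{2d+6},\qquad \kc\ge t^{-d-3}\bigl(t/(3k)\bigr)^k .
\]
\item Suppose all real or infinite eigenvalues are anisotropic, as happens when all signs are $+1$. Then
\[
\frac1{7\gamma}\le\theta\le\frac{172}\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
At an anisotropic eigenvalue, $J=\pm I$ or $J=\pm\Sigma$. In the second case $f^\star(w)=f^\dagger(-w)$ on $\cB$. The substitution $w\mapsto\ii w$ then turns $\star$ into $\dagger$, and it acts on $\cA$ by a unitary similarity. It is therefore enough to construct $S$ for $J=\pm I$.

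Let $s=1$ if $d$ is odd and $s=2$ if $d$ is even. Put $x=(tw)^s$, and let $y$ consist of the terms of $2x/(1+x^2)$ of degree less than $d$ in $w$. On the coordinates $i,j$ of the two blocks define
\[
p=\begin{bmatrix}1&x\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\-y&1\end{bmatrix}
\begin{bmatrix}1&x\\0&1\end{bmatrix}
=\frac1{1+x^2}\begin{bmatrix}1-x^2&2x\\-2x&1-x^2\end{bmatrix}+O(w^d),
\]
and extend it by the identity. This is a truncation of the classical factorization of a rotation into three shears. It is graded and $p^\dagger p=I+O(w^d)$, so Lemma~\ref{lm:lower} applies. By parity $\deg y\le d-2$, whence
\[
\mu\le(1+t^2)^2(1+3t^{d-2})\le t^{d+3}.
\]
Extend $S=\pi(p^\dagger p)$ by the identity at the other eigenvalues. Every solution of \eqref{eq:fac} has $|\det R|=1$, so $\kappa_2(R)\ge\|R\|$. Item~1 now follows from Lemma~\ref{lm:red}, applied to $(\Lambda S,\Omega S)$.

The upper bound in item~2 comes from Theorem~\ref{thm:upper}. For a real $\lambda_0$ outside the spectrum,
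\[
\ke^2\ge\kappa_2(A-\lambda_0B)/\kappa_2(\Lambda-\lambda_0\Omega).
\]
So $\ke$ is unbounded on the class, and $\theta\ge1$. This settles the case $1/\gamma\le7$. Otherwise choose sizes $k$ and $k+d$ attaining $\gamma$, so that $k/d=1/\gamma-1$. Letting $t\to\infty$ in item~1 gives
\[
\theta\ge\frac{k-d-3}{2d+6}\ge\frac k{4d}-\frac12=\frac1{4\gamma}-\frac34\ge\frac1{7\gamma}.\qedhere
\]
\end{proof}

For long blocks whose differences are fixed, the influence of the signs can be described completely.

\begin{theorem}\label{thm:dich}
Fix $\alpha\in\mathbb R$, integers $0=d_1\le\dots\le d_m=D$, and signs $\eta_1,\dots,\eta_m$. Let $\mathcal C_k$ be the class of regular Hermitian pairs whose only eigenvalue is $\alpha$, with block sizes $k+d_i$ and signs $\eta_i$.
\begin{enumerate}
\item If $D\le2$ or $\alpha$ is isotropic, then $\kc\le c\,\ke^{\,c}$ on $\mathcal C_k$ for all $k\ge1$, where $c$ depends only on the $d_i$ and $\eta_i$.
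\item Otherwise, every $\mathcal C_k$ with $k\ge2$ contains a pair with
\[
\ke\le(6k)^{2D+6},\qquad \kc\ge2^k(6k)^{-D-3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Item~2 is Theorem~\ref{thm:lower} with $t=6k$, and the case $D\le2$ is in Theorem~\ref{thm:upper}. So let $\alpha$ be isotropic and $D\ge3$. Let $S$ be admissible with $\|S^{\pm1}\|\le\sigma$. Take $g$ from Lemma~\ref{lm:outer} and define formal series
\[
p=g\,g(0)^{-1},\qquad q=(p^\star p)^{1/2},\qquad
\delta=\det(qp^{-1})^{-1/m},\qquad u=\delta qp^{-1},
\]
using binomial series for the roots. Then $q=q^\star\in\cB$, and the scalar series $\delta$ is even with $\delta^\dagger\delta=1$. Hence $u\in\mathcal U$.

Let $v$ be given by Lemma~\ref{lm:approx}. The graded series $vg$ agrees with $\delta q\,g(0)\in\cB$ modulo $w^D$, so $vg\in\cB$. Since $v^\star v=I$, the matrix $R=\pi(vg)$ solves \eqref{eq:fac}.

We have $1/r\le2\sigma$, so the coefficient of $w^l$ in $p$ has norm at most $2\sigma^3(2\sigma)^l$. The coefficients of $v$ are fixed polynomials in the real and imaginary parts of those with $l<D$. Therefore $\|v\|_\infty$ is bounded by a polynomial in $\sigma$ that does not depend on $k$. Also $r^{-2(\ell-1)}\le(2\sigma)^{2D}$. By Lemma~\ref{lm:model}, the same kind of bound holds for $R$, and then for $R^{-1}=S^{-1}R^\star$. Now apply \eqref{eq:transfer}.
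\end{proof}

\begin{remark}
The exponential gap persists when $B$ is a diagonal matrix of signs. Indeed, the pair in item~2 has $B=\Phi S$. A congruence of condition number $\kappa_2(S)^{1/2}\le(6k)^{2D+6}$ brings $B$ to this form, and it changes $\kc$ and $\ke$ by at most that factor. For such $B$ one always has $\kappa_2(Y)=\kappa_2(X)$. Thus a matrix that is selfadjoint with respect to a signature matrix can have a polynomially conditioned Jordan basis, although all its canonical Jordan bases are exponentially ill conditioned.
\end{remark}

\section{Condition number bounds for a regular Hermitian QEP}\label{sec:qep}

For nonsingular $M$, the Jordan block sizes of \eqref{eq:lin} are the partial multiplicities of the QEP. So Theorem~\ref{thm:upper} applies as it stands. In particular, $\kc=\ke$ for a semisimple QEP, and $\kc\le512\ke^{12}$ if every real eigenvalue has geometric multiplicity one. One might hope that positive definite coefficients exclude the exponential gap. They do not.

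\begin{theorem}\label{thm:qep}
There is an absolute constant $c$ with the following property. For every even $n\ge4$ there are real symmetric $n\times n$ matrices
\[
M=I,\qquad n^{-2}I\preceq K\preceq C\preceq4I,
\]
for which the pair \eqref{eq:lin} satisfies $\ke\le n^c$ and $\kc\ge2^nn^{-c}$.
\end{theorem}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by a fixed power of $n$. A congruence $T$ changes $\kc$ and $\ke$ by at most the factor $\kappa_2(T)$. We construct a pair with the required gap and bring it to the form \eqref{eq:lin} by finitely many congruences of moderate condition number. All matrices below are real.

Take the eigenvalue $-1$ with block sizes $n-2$ and $n+2$ and both signs $+1$. Put
\begin{equation}\label{eq:p}
p=\begin{bmatrix}1&0\\-x&1\end{bmatrix}\begin{bmatrix}1&x\\0&1\end{bmatrix},
\qquad\text{so that}\qquad
p^\dagger p=\begin{bmatrix}1+x^2&x^3\\x^3&1-x^2+x^4\end{bmatrix},
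\end{equation}
with $x=(6nw)^2$. Then $\mu=\|p\|_\infty$ is moderate. By Lemmas~\ref{lm:lower} and~\ref{lm:red}, the pair associated with $\pi(p^\dagger p)$ has moderate $\ke$ and $\kc\ge2^{n-2}/\mu$. The congruence $(I-N^2)^{-1/2}$, of condition number at most $2n$, turns it into $(\Lambda S,\Omega S)$ with
\[
S=\pi\bigl(p^\dagger p/(1-w^4)\bigr).
\]

List first the $n$ basis vectors $w^he_i$ with $h>0$, and then their images under $\Phi$. Let $E$ be the $n\times2$ matrix with columns $we_1,we_2$. In this order,
\[
\Phi=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
N=\begin{bmatrix}N_+&EE^T\\0&N_+^T\end{bmatrix},\qquad
S=\begin{bmatrix}S_1&S_2\\0&S_1^T\end{bmatrix},\quad S_2=S_2^T .
\]
Put $\mathcal D(Y)=YN_+^T-N_+Y$, and for symmetric $W$ define
\[
\mathcal P(W)=\left(\begin{bmatrix}0&N_+^T-I\\N_+-I&W\end{bmatrix},\ \Phi\right).
\]
The matrix $L=\left[\begin{smallmatrix}S_1&S_2/2\\0&I\end{smallmatrix}\right]$ has moderate condition number and satisfies $L^\star L=S$. Congruence by $L^{-1}$ gives the pair
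\[
\Phi(LNL^{-1}-I,I)=\mathcal P(W_1),\qquad W_1=S_1EE^T+\tfrac12\mathcal D(S_2).
\]

Next we replace $W_1$ by a positive definite matrix. Write $p=\sum_{a=0}^2p_aw^{2a}$ and put
\[
\Gamma=\sum_aN_+^aEp_a^T,\qquad W=\sum_{j=0}^{n-1}N_+^j\Gamma\Gamma^T(N_+^T)^j .
\]
Then $W$ is a compression of $\mathcal M\mathcal M^*$, where $\mathcal M$ is multiplication by $p^\dagger$ on the closed span of the $w^{2j+1}e_i$, $j\ge0$. Since $\|\mathcal M^{\pm1}\|\le\mu$,
\begin{equation}\label{eq:W}
\mu^{-2}I\preceq W\preceq\mu^2I,\qquad W-N_+WN_+^T=\Gamma\Gamma^T\succeq0 .
\end{equation}
With $V_{jab}=N_+^{j+a}Ep_a^Tp_bE^T$, the definitions of $W$ and $S$ give
\[
W-S_1EE^T=\sum_{j,a,b}\bigl(V_{jab}(N_+^T)^{j+b}-N_+^{j+b}V_{jab}\bigr).
\]
Each term lies in the range of $\mathcal D$, because
\[
V(N_+^T)^l-N_+^lV=\mathcal D\Bigl(\sum_{i=0}^{l-1}N_+^iV(N_+^T)^{l-1-i}\Bigr).
\]
Hence $W-W_1=\mathcal D(Y)$ with $\|Y\|$ moderate. As $W-W_1$ is symmetric and $\mathcal D(Y)^T=\mathcal D(-Y^T)$, we may take $Y$ skew-symmetric. The congruence $\left[\begin{smallmatrix}I&-Y\\0&I\end{smallmatrix}\right]$ then takes $\mathcal P(W_1)$ to $\mathcal P(W)$.

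By \eqref{eq:W}, the nilpotent matrix $\widehat N=W^{-1/2}N_+W^{1/2}$ is a contraction. So $Z=\widehat N-I$ satisfies $\|Z\|\le2$ and $\|Z^{-1}\|\le n$. The congruence $W^{1/2}\oplus W^{-1/2}$, followed by $\left[\begin{smallmatrix}I&0\\-Z&I\end{smallmatrix}\right]$, takes $\mathcal P(W)$ to the pair \eqref{eq:lin} with
\[
M=I,\qquad C=-Z-Z^T,\qquad K=Z^TZ .
\]
Finally, $K\succeq n^{-2}I$, $C\preceq4I$ and $C-K=I-\widehat N^T\widehat N\succeq0$.
\end{proof}

For these damped systems, the factor $\kappa_2(X)$ in the bounds of \cite{BLMT} is exponential in $n$ for every choice of the canonical congruence $X$.

\section{Examples}\label{sec:ex}

\begin{example}
Take one block of size two at a real eigenvalue, and let $S=I+tN_2$ with $t>0$. The solutions of \eqref{eq:fac} are $R=\zeta(I+bN_2)$ with $|\zeta|=1$ and $\operatorname{Re}b=t/2$. Since $\kappa_2(R)=\|R\|^2\ge|b|^2$, the pair $(\Lambda S,\Omega S)$ has
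\[
\ke\le1+t,\qquad \kc\ge t^2/4 .
\]
So the equality in Theorem~\ref{thm:upper} already fails for the smallest nontrivial Jordan block. The exponent $12$ in that theorem cannot be lowered below $2$.
\end{example}

\begin{example}
Take blocks of sizes $k$ and $k+3$ at a real eigenvalue, both with sign $+1$, and use \eqref{eq:p} with $x=tw$. In matrix form,
\[
S=\begin{bmatrix}
I+t^2N_k& t^3\begin{bmatrix}I_k&0\end{bmatrix}\\[4pt]
t^3\begin{bmatrix}0\\I_k\end{bmatrix}& I-t^2N_{k+3}+t^4N_{k+3}^2
\end{bmatrix}.
\]
For $k\ge2$ and $t\ge6k$, Lemmas~\ref{lm:lower} and~\ref{lm:red} show that $(\Lambda S,\Omega S)$ satisfies
\[
\ke\le(1+t)^4,\qquad \kc\ge(1+t)^{-2}\bigl(t/(3k)\bigr)^k.
\]
The table evaluates these two bounds.
\begin{center}
\begin{tabular}{c|c|c|c}
$k$&$t$&upper bound for $\ke$&lower bound for $\kc$\\\hline
$20$&$600$&$1.4\cdot10^{11}$&$2.7\cdot10^{14}$\\
$50$&$600$&$1.4\cdot10^{11}$&$3.5\cdot10^{24}$\\
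$100$&$900$&$6.6\cdot10^{11}$&$6.3\cdot10^{41}$
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}\label{sec:con}

For a semisimple regular Hermitian pair, the best canonical congruence is exactly as well conditioned as the best unstructured reduction. With Jordan blocks, the exponent relating the two has order at most $1/\gamma$, and it has exactly this order when all real or infinite eigenvalues are anisotropic. For long blocks with fixed differences at one real eigenvalue, the differences and signs decide between a uniform polynomial bound and an exponential gap. The gap also occurs for QEPs with positive definite coefficients.

The numerical constants have not been optimized, and two questions remain open. We have not determined the order of $\theta$ at an isotropic eigenvalue when the number of blocks or the differences between their sizes grow. We also do not know whether $\kc$ can be bounded by a function of $\ke$ alone, since the general bounds of Theorem~\ref{thm:upper} depend on the block sizes.

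\appendix
\section{Proof of Lemma~\ref{lm:approx}}\label{app}

We follow the usual idea of strong approximation, which is to generate a group by unipotent elements. The real Lie algebra
\[
\mathfrak g=\{E\in\mathbb C^{m\times m}:JE^HJ=-E,\ \operatorname{tr}E=0\}
\]
is a real form of $\mathfrak{sl}_m(\mathbb C)$ with $m\ge2$, and so it is simple. Put
\[
\mathfrak g_l=\{E\in\mathfrak g:\Sigma E\Sigma=(-1)^lE\}.
\]
If $I+w^lE+O(w^{l+1})$ belongs to $\mathcal U$, then $E\in\mathfrak g_l$.

Call $E\in\mathfrak g_l$ \emph{attainable at order $l$} if there is a polynomial $v_E(w,\xi)$ which lies in $\mathcal U$ for every real $\xi$ and satisfies
\[
v_E(w,\xi)=I+\xi w^lE+O(w^{l+1}).
\]
By taking products and rescaling $\xi$, we see that the attainable elements form a real subspace. It contains every nilpotent $E\in\mathfrak g_l$, with $v_E=\exp(\xi w^lE)$. We claim that it is all of $\mathfrak g_l$ for each $l\ge1$.

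By assumption, $J$ is indefinite on some eigenspace $\mathcal V$ of $\Sigma$. Hence $\mathcal V$ is spanned by neutral vectors, that is, vectors $a$ with $a^HJa=0$. There are two cases.
\begin{enumerate}
\item Suppose $\Sigma=\pm I$. Then $\mathfrak g_l=0$ for odd $l$, and $\mathfrak g_l=\mathfrak g$ for even $l$. The span of the nilpotent elements of $\mathfrak g$ is invariant under conjugation by $\exp\mathfrak g$, so it is an ideal. It contains $\ii aa^HJ\ne0$ for a neutral $a\ne0$, and hence equals $\mathfrak g$.

\item Suppose $\Sigma\ne\pm I$. Then $\mathfrak g_1\ne0$ is spanned over $\mathbb R$ by the matrices $E=ab^HJ-ba^HJ$, where $a\in\mathcal V$ is neutral and $b\in\mathcal V^\perp$. These satisfy $E^2=-(b^HJb)aa^HJ$ and $E^3=0$. This proves the claim for odd $l$.

For even $l$ and nilpotent $E,E'\in\mathfrak g_1$, the group commutator of $\exp(\xi wE)$ and $\exp(w^{l-1}E')$ is
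\[
I+\xi w^l[E,E']+O(w^{l+1}).
\]
So all of $[\mathfrak g_1,\mathfrak g_1]$ is attainable. By the Jacobi identity, $\mathfrak g_1+[\mathfrak g_1,\mathfrak g_1]$ is a nonzero ideal. It therefore equals $\mathfrak g$, and $[\mathfrak g_1,\mathfrak g_1]=\mathfrak g_l$.
\end{enumerate}

For each $l<D$, fix a basis of $\mathfrak g_l$ and a polynomial $v_E$ for each basis element. Start with $v_0=I$. If $v_{l-1}\in\mathcal U$ and $v_{l-1}=u+O(w^l)$, then
\[
v_{l-1}^\star u=I+w^l\sum_E\xi_EE+O(w^{l+1})
\]
with real $\xi_E$, where $E$ runs through the basis. The polynomial
\[
v_l=v_{l-1}\prod_Ev_E(w,\xi_E)
\]
belongs to $\mathcal U$ and equals $u+O(w^{l+1})$. By induction, the $\xi_E$ are fixed polynomials in the real and imaginary parts of the coefficients of $u$ of order at most $l$. Thus $v=v_{D-1}$ has all the stated properties.\qed

\end{document}
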